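\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Test Error Law for Two-Layer ReLU CNNs\\ with Both Layers Trained}
\author{Claude}
\date{Autonomous unpublished manuscript}

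\begin{document}
\maketitle

\begin{abstract}
Shang, Meng, Cao and Zou studied benign overfitting in two-layer ReLU convolutional networks whose two layers are trained together. They located the transition to harmful overfitting up to logarithmic factors and asked for a tighter bound. In the setting of their proofs, where the signal occupies a fixed patch, we close this gap and also allow label-flipping noise. The excess test error is $\exp(-\Theta(R^2))$, from above and from below, for one explicit quantity $R$ that covers large and small initializations. This quantity decreases with the training loss. Hence some of the logarithmic factors are real, and a single run of gradient descent can overfit benignly at first and harmfully later. When the signal patch is placed at random, we show that the initialization scale drops out of the condition for benign overfitting over a polynomially wide range of scales. This disproves the harmful-overfitting statement of Shang et al.\ for small initialization under random placement.
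\end{abstract}

\section{Introduction}

A model overfits benignly if it interpolates its training set and still predicts well \citep{bartlett2020}. A standard testbed for this behavior is a two-layer convolutional neural network (CNN) trained on inputs with one signal patch $\pm\bmu\in\mathbb R^d$ and one Gaussian noise patch of variance $\sigma_p^2$ per coordinate \citep{cao2022}. With ReLU activation, $n$ samples and a frozen output layer, \citet{kou2023} proved that the transition between benign and harmful overfitting occurs when
\[
R_0:=\frac{\sqrt n\,\|\bmu\|_2^2}{\sigma_p^2\sqrt d}
\]
is of constant order.

\citet{shang2024} trained the output layer as well, starting all of its weights at a value $v_0$. For width $m$ they identified the critical scale
\[
v_*:=n^{1/4}\sigma_p^{-1/2}d^{-1/4}m^{-1/2}.
\]
Their transition is at $R_0=\widetilde\Theta(1)$ for $v_0\ge v_*$, and at $mv_0^2\|\bmu\|_2^2/\sigma_p=\widetilde\Theta(1)$ for $v_0\le v_*$. They left the removal of the logarithmic gaps as an open question. Their labels are noiseless, and they give no lower bound on the error in the benign regime.

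The position of the signal also needs attention. Their data model puts the signal in a random patch, whereas their update equations and proofs keep it in the first patch. The two patches have separate output weights, so these are different learning problems. We treat both.

\subsection{Our Main Results}

\begin{theorem}[Informal]
Suppose that gradient descent has run past a short initial period, for at most polynomially many steps, and that the current training loss is $\epsilon$. Put $z=(v_*/v_0)^2\log(1/\epsilon)$.
\begin{itemize}
\item If the signal patch has a fixed position, and labels are flipped with at most a small constant probability, then the excess test error is of order
\[
\exp\big(-\Theta(R^2)\big),\qquad R=R_0\cdot\frac{\log(1+z)}{z}.
\]
\item If the signal patch has a random position and labels are clean, then the test error is $O(\exp(-\Omega(R_0^2)))$, even when $v_0$ is smaller than $v_*$ by a power of $d$.
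\end{itemize}
\end{theorem}

The two thresholds of \citet{shang2024} are the two ends of the first formula, with logarithms ignored. Section~\ref{sec:main} has the precise statements.

\subsection{Additional Related Works}

\paragraph{Benign overfitting with a frozen output layer.}
\citet{frei2022} and \citet{kou2023} handle label noise by showing that all samples have comparable loss derivatives, an idea due to \citet{chatterji2021}. We do not use this property. We do use the signal-noise decomposition of \citet{cao2022}. From \citet{kou2023} we take the persistence of initial activations, and the use of Gaussian concentration and of the reflection $\bxi\mapsto-\bxi$ to bound the test error. \citet{karhadkar2024} obtain matching error exponents for leaky ReLU networks with hinge loss and fixed outer weights, and need only $d=\Omega(n)$.

\paragraph{Training both layers.}
Our comparison of the two layers is a patchwise, discrete form of the balance law of \citet{du2018}. An inverse hyperbolic sine governs the passage from large to small initialization in diagonal linear networks \citep{woodworth2020}, and it plays a similar role here. \citet{town2026} show that gradient flow for regression on exactly orthogonal data reaches an interpolator of near-minimal norm as the initialization tends to zero. Our Lemma~\ref{lem:norm} is a bound of the same kind for logistic gradient descent with finite initialization and nearly orthogonal data. \citet{xiang2026} prove alignment and convergence for fully trained CNNs with strong signal, and do not study the test error.

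\section{Problem Setup}

\begin{definition}[Data Model]
Fix a nonzero $\bmu\in\mathbb R^d$. A sample $(\bx,y)$ is drawn as follows, with all random choices independent.
\begin{enumerate}
\item The clean label $\hat y$ is uniform on $\{\pm1\}$. The observed label $y$ equals $-\hat y$ with probability $\nu$, and $\hat y$ otherwise.
\item The noise is $\bxi\sim\mathcal N\big(\mathbf 0,\sigma_p^2(\mathbf I-\bmu\bmu^\top/\|\bmu\|_2^2)\big)$.
\item Under \emph{fixed placement}, $(\bx^{(1)},\bx^{(2)})=(\hat y\bmu,\bxi)$. Under \emph{random placement}, these two patches are swapped with probability $1/2$.
\end{enumerate}
\end{definition}

\paragraph{CNN Model.}
We use the network of \citet{shang2024}. With $\sigma(x)=\max\{x,0\}$,
\[
f(\bx)=\sum_{j\in\{\pm1\}}j\sum_{r=1}^m\sum_{p=1}^2v_{j,r,p}\,\sigma(\la\wb_{j,r},\bx^{(p)}\ra).
\]

\paragraph{Initialization.}
The filters $\wb_{j,r}(0)$ are independent $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ vectors with $\sigma_0>0$. Every output weight starts at $v_0>0$.

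\paragraph{Gradient Descent.}
Given $n$ independent samples, let $L_S=\frac1n\sum_i\ell(y_if(\bx_i))$ with $\ell(x)=\log(1+e^{-x})$. All weights are updated simultaneously by gradient descent on $L_S$ with step size $\eta$. As in \citet{kou2023}, we set $\sigma'(0)=1$. After $t$ steps, we denote the training loss by $\epsilon_t$ and put
\[
\cE_t=\mathbb P\big(\hat y\ne\operatorname{sign}f(\bx)\big)
\]
for a fresh sample, where $\operatorname{sign}0=1$. The test error against the observed label is $\nu+(1-2\nu)\cE_t$. Thus $\cE_t$ is proportional to the excess over the Bayes error $\nu$.

\paragraph{Notations.}
Besides $R_0$ and $v_*$, we use
\[
\alpha=\frac{v_0^2}{v_*^2},\qquad \tilde\eta=\eta\sigma_p\sqrt{d/n},\qquad \Lambda=\log(e+1/\alpha),\qquad N_t=\log\big(e+(1+\alpha)\tilde\eta t\big).
\]
For a sequence $x$ we write $\Delta x(s)=x(s+1)-x(s)$. The standard normal distribution function is $\Phi$.

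\section{Main Results}\label{sec:main}

Fix any $A\ge1$ and let $T^*=d^A$ be the training horizon. The constants $C,C_0,C_1$ below are sufficiently large and depend only on $A$. The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ also depend only on $A$. Let
\[
T_0=\frac{(2\Lambda)^{C_0}}{(1+\alpha)\tilde\eta},\qquad
\zeta=\begin{cases}1&\text{under fixed placement},\\ 1+m\alpha^{-1}\log d&\text{under random placement}.\end{cases}
\]

\begin{condition}\label{cond}
Let $\delta\in(0,1/2)$ and $d\ge3$. We assume:
\begin{enumerate}
\item Dimension: $d\ge C\max\{\zeta^{1/2}n\sigma_p^{-2}\|\bmu\|_2^2,\ \zeta^2n^2\log(n/\delta)\}\log^2d$.
\item Sample size and width: $n\ge C\log^2(m/\delta)$ and $C\log(n/\delta)\le m\le d^A$.
\item Hidden layer: $\sigma_0^2d\le v_*^2/(C(1+\alpha))$.
\item Output layer: $v_0\ge C\sigma_0\sqrt{n\log(mn/\delta)}$ and $\alpha\ge d^{-A}$.
\item Step size: $(1+\alpha)\tilde\eta\le1/C$.
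\end{enumerate}
\end{condition}

Item 3 says that the initial filters are short compared with the distance that training moves them.

\begin{theorem}[Fixed placement]\label{thm:fixed}
Assume fixed placement, $\nu\le1/C$ and Condition~\ref{cond}. With probability at least $1-\delta$, the following hold for all $T_0\le t\le T^*$.
\begin{itemize}
\item \textbf{Convergence:} $\log(1/\epsilon_t)\asymp N_t$ and $\frac1t\sum_{s<t}\epsilon_s\le C_1\log(1+N_t/\alpha)/(\tilde\eta t)$.
\item \textbf{Test error:} with $z_t=\alpha^{-1}\log(1/\epsilon_t)$ and $R_t=R_0\log(1+z_t)/z_t$,
\[
\tfrac15\exp(-C_1R_t^2)\ \le\ \cE_t\ \le\ C_1\exp(-R_t^2/C_1).
\]
\end{itemize}
\end{theorem}

So the excess error tends to zero if and only if $R_t\to\infty$. Explicitly,
\begin{equation}\label{eq:regimes}
R_t\asymp\begin{cases}
\dfrac{\sqrt n\|\bmu\|_2^2}{\sigma_p^2\sqrt d}&\text{if }v_0\ge v_*\sqrt{\log(1/\epsilon_t)},\\[3ex]
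\dfrac{mv_0^2\|\bmu\|_2^2}{\sigma_p}\cdot\dfrac{\log(1+z_t)}{\log(1/\epsilon_t)}&\text{otherwise}.
\end{cases}
\end{equation}
In the first regime the threshold has no logarithmic factor and agrees with that of \citet{kou2023}. In the second regime the factor is unavoidable, and it has the following consequence.

\begin{example}[Benign first, harmful later]\label{ex:time}
Let $d\to\infty$ with $\sigma_p=1$, $\delta=1/d$, $n=\lceil\log^3d\rceil$, $m=\lceil\log^2d\rceil$ and $\sigma_0=d^{-2}$. Take $v_0=v_*$, $R_0=\sqrt{\log d}$ and $\tilde\eta$ a small constant. At a suitable time $t=\mathrm{poly}(n)$ we have $\epsilon_t\le1/(2n)$, so every training label is fitted, and $z_t\asymp\log\log d$. Then $R_t\to\infty$ and $\cE_t\to0$. At time $t=d$ of the same run, $z_t\asymp\log d$. Then $R_t\to0$ and $\cE_t\ge1/5-o(1)$.
\end{example}

Under random placement the penalty $\log(1+z_t)/z_t$ disappears.

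\begin{theorem}[Random placement]\label{thm:random}
Assume random placement, $\nu=0$ and Condition~\ref{cond}. With probability at least $1-\delta$, for all $T_0\le t\le T^*$, the convergence statement of Theorem~\ref{thm:fixed} holds and
\[
\tfrac15\exp\big(-C_1R_0^2\log^2(e+z_t)\big)\ \le\ \cE_t\ \le\ C_1\exp(-R_0^2/C_1).
\]
\end{theorem}

\begin{example}[Placement matters]\label{ex:place}
Keep $\sigma_p,\delta,n,m,\sigma_0$ from Example~\ref{ex:time}. Take $\nu=0$, $\alpha=d^{-1/5}$, $\|\bmu\|_2^2=d^{3/5}$ and $\eta=1/d$. For large $d$, Condition~\ref{cond} holds for both placements, and so do the assumptions of \citet{shang2024}. Here $mv_0^2\|\bmu\|_2^2/\sigma_p=\sqrt n\,d^{-1/10}$, so their small-initialization theorem asserts a test error bounded below by a constant. Theorem~\ref{thm:fixed} confirms this under fixed placement for $T_0\le t\le T^*$. Under random placement, which is the model they state, $R_0=\sqrt n\,d^{1/10}$ and Theorem~\ref{thm:random} gives $\cE_t\le\exp(-d^{1/5})$ at the same times.
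\end{example}

\paragraph{Comparison with prior works.}
Table~\ref{tab} summarizes the conclusions. Under fixed placement our dimension requirement is no stronger than that of \citet{shang2024}. We drop their upper bound $v_0=\widetilde O(\sqrt d/(n\sigma_p^2\sqrt m))$. We reach loss $\epsilon$ within $\widetilde O(1/((1+\alpha)\tilde\eta\epsilon))$ steps, compared with their $\widetilde O(1/(\tilde\eta\epsilon))$.

Some of our side conditions are not implied by theirs. We need $n\ge C\log^2(m/\delta)$ in place of $n\ge C\log(m/\delta)$, and $\tilde\eta\le1/C$ also for small $\alpha$. We take $m$, $1/\alpha$ and $T^*$ to be polynomial in $d$. Item 3 follows from their bound on $\sigma_0$ when $m\max\{v_0,v_*\}\le1$, and can be stronger otherwise.

Theorem~\ref{thm:random} is less complete than Theorem~\ref{thm:fixed}. It assumes clean labels, the factor $\zeta$ limits how small $v_0$ can be, and its two exponents match only when $z_t=O(1)$.

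\begin{table}[t]
\centering\small
\caption{Results for two-layer ReLU CNNs on signal-noise data.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\hline
&\citet{kou2023}&\citet{shang2024}&Theorem~\ref{thm:fixed}\\\hline
Output layer&frozen&trained&trained\\
Label noise&yes&no&yes\\
Transition&$R_0=\Theta(1)$&$R_0\min\{1,\alpha\}=\widetilde\Theta(1)$&$R_t=\Theta(1)$\\
Lower bound in benign regime&none&none&matching exponent\\\hline
\end{tabular}
\end{table}

\section{Overview of Proof Technique}

This section is informal. The appendix contains the full proofs, which use no lemma of \citet{shang2024}. We work in units where $\sigma_p^2d=n$.

\paragraph{Main challenges:}
A filter can become active on new noise patches during training, and the growth rate of its output weight depends on how many it acquires. Different filters may therefore grow at different exponential rates. This obstructs the usual proof that loss derivatives are comparable across samples, and with it the proof that activations persist. Our estimates allow both properties to fail.

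\subsection{Noise memorization}
We replace the margin of sample $i$ by a nondecreasing surrogate $M_i$. Initial activations persist while $M_i\le1$. A maximal inequality shows that they persist until $M_i$ is of order $\log d$, apart from at most $\sqrt n$ samples per filter. After that point, the filters that already fit sample $i$ are enough to control all of its later growth.

Next we bound the total size of the filters. Suppose that many samples are fitted inefficiently. An expansion property of the initial activation pattern then forces the weight to sit on a few filters, and a few filters cannot hold that much weight. As a result, the output on fresh noise is of order $\sigma_pN_t$.

\subsection{Signal learning}
The signal coefficients are driven by the accumulated mean loss derivative $\tau(t)$, which we call the clock. We prove that $\tau(t)\asymp\log(1+N_t/\alpha)$ for $t\ge T_0$. For the upper bound, each unit of clock multiplies a typical output weight by a constant. This argument also bounds the mean square of the per-sample clocks, so a small fraction of flipped labels contributes little. For the lower bound, loss derivatives and margins are negatively correlated, and so the filters grow no faster than $\sinh(O(\tau))$.

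\subsection{Test error}
Under fixed placement the output weights of the signal patch stay of order $v_0$. The signal output is then of order $\|\bmu\|_2^2\alpha\tau(t)$, and dividing by $\sigma_pN_t$ gives $R_t$. Under random placement each output weight also sees noise patches. Memorizing them enlarges that weight, which amplifies the signal as well.

\section{Conclusion}
With both layers trained and the signal in a fixed patch, the error exponent is determined up to constants by $R_t$. It depends on the initialization and on the training time only through $(v_*/v_0)^2\log(1/\epsilon_t)$. Random placement removes the resulting penalty in the range covered by Theorem~\ref{thm:random}. It remains open to remove the factor $\log(e+z_t)$ from that theorem, to allow every $\nu<1/2$, and to treat $n\ll d\ll n^2$.

\appendix

\section{The Update Formula}

\subsection{Normalization and constants}
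Let $\varsigma=\sigma_p\sqrt{d/n}$. Divide the inputs by $\varsigma$, multiply all weights by $\sqrt\varsigma$, and multiply the step size by $\varsigma$. This leaves the network outputs unchanged at every step. It also preserves $\alpha$, $\tilde\eta$, $R_0$ and Condition~\ref{cond}. So, writing $\beta=\|\bmu\|_2$, we may assume
\[
\sigma_p^2=n/d,\qquad\tilde\eta=\eta,\qquad\alpha=mv_0^2,\qquad R_0=\beta^2/\sigma_p .
\]

We will choose a constant $K=K(A)\ge1$ first, then $C_0$, and $C$ last. In the appendix, $o(1)$ denotes a quantity that can be made smaller than any prescribed constant by increasing $C$. Dependence on $K$ is shown explicitly, as in $O_K(\cdot)$, until $K$ is fixed in Proposition~\ref{prop:regular}.

For a large absolute constant $C'$, put
\[
\kappa=C'n\sqrt{\log(n/\delta)/d},\qquad h_*=C'\sigma_0\sqrt{n\log(mn/\delta)},\qquad\gamma_*=\beta\sigma_0\sqrt n .
\]
Then $\gamma_*\le\beta h_*$ and $h_*\le\sigma_0n$. Condition~\ref{cond} gives $\zeta n\le\sqrt d$, and shows that each of
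\begin{equation}\label{eq:small}
\frac1d,\quad\kappa\zeta\log d,\quad\beta^2\zeta^{1/2}\log^2d,\quad\frac{h_*}{v_0},\quad(1+\alpha)\eta,\quad m(1+\alpha)\sigma_0^2d,\quad\sqrt{m(1+\alpha)}\,h_*\log d
\end{equation}
is $o(1)$. For $t\le T^*$ we have $1\le N_t\le2A\log d$ and $\log(e+N_t/\alpha)\lesssim\log d$.

Let $G(N)=N^2/(\alpha+N)\asymp\min\{N,N^2/\alpha\}$. We use the following facts for $N\ge1$ without comment:
\begin{gather*}
\alpha+G(N)\asymp\alpha+N\le(1+\alpha)N,\qquad\frac1{1+\alpha}\le\min\Big\{\frac{G(N)}N,\ \log(1+N/\alpha)\Big\},\\
(\alpha+N)\log(1+N/\alpha)\le2N\log(e+N/\alpha).
\end{gather*}

\subsection{Signal-noise decomposition}
Let $p_i$ and $q_i=3-p_i$ be the positions of the noise and of the signal in sample $i$. Their possible values form sets $\cP$ and $\cQ$. These are $\{2\}$ and $\{1\}$ under fixed placement, and both are $\{1,2\}$ under random placement. Let $I_{j,p}=\{i:y_i=j,\ p_i=p\}$. We call $I_{j,p}$ a \emph{block} if $p\in\cP$; otherwise it is empty. Let $\cF=\{i:y_i\ne\hat y_i\}$.

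Define
\[
g_i=-\ell'(y_if(\bx_i))\in(0,1),\qquad\tau_i(t)=\eta\sum_{s<t}g_i(s),\qquad\tau_J=\frac1n\sum_{i\in J}\tau_i,\qquad\tau=\tau_{[n]},
\]
\[
\gamma_{j,r}=j\la\wb_{j,r},\bmu\ra,\qquad h_{j,r,i}=\la\wb_{j,r},\bxi_i\ra,\qquad a_{j,r,i}=\one\{h_{j,r,i}\ge0\}.
\]
Define the noise coefficients by $\rho_{j,r,i}(0)=0$ and
\begin{equation}\label{eq:rho}
\Delta\rho_{j,r,i}=\eta g_ia_{j,r,i}v_{j,r,p_i}.
\end{equation}
Write $\wb^\perp$ for the component of $\wb$ orthogonal to $\bmu$. Differentiating $L_S$ gives
\begin{align}
\wb_{j,r}^\perp&=\wb_{j,r}^\perp(0)+\frac jn\sum_iy_i\rho_{j,r,i}\bxi_i,\label{eq:w}\\
\Delta\gamma_{j,r}&=\frac{\eta\beta^2}n\sum_iy_i\hat y_ig_iv_{j,r,q_i}\one\{j\hat y_i\gamma_{j,r}\ge0\},\label{eq:gamma}\\
\Delta v_{j,r,p}&=\frac\eta n\sum_{i:p_i=p}jy_ig_i\sigma(h_{j,r,i})+\frac\eta n\sum_{i:q_i=p}jy_ig_i\sigma(j\hat y_i\gamma_{j,r}).\label{eq:v}
\end{align}
Let $E_{ik}=\la\bxi_i,\bxi_k\ra/n-\one\{i=k\}$. Then
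\begin{equation}\label{eq:h}
h_{j,r,i}=h_{j,r,i}(0)+jy_i\rho_{j,r,i}+\pi_{j,r,i},\qquad\pi_{j,r,i}:=j\sum_kE_{ik}y_k\rho_{j,r,k}.
\end{equation}

For a vector $x$ indexed by samples and $J\subseteq[n]$, let $\|x\|_J^2=\frac1n\sum_{i\in J}x_i^2$. With $\brho_{j,r}=(\rho_{j,r,i})_i$, we track
\begin{align*}
u_{j,r,p}&=\big(v_0^2+\|\brho_{j,r}\|_{I_{j,p}}^2\big)^{1/2},&Z_{j,p}&=\sum_r\|\brho_{j,r}\|_{I_{j,p}}^2,\\
M_i&=\sum_ru_{y_i,r,p_i}\,\rho_{y_i,r,i},&\omega_{j,r}&=h_*+\kappa\|\brho_{j,r}\|_{[n]}.
\end{align*}
Note that $\sum_ru_{j,r,p}^2=\alpha+Z_{j,p}$, and that $u_{j,r,1}=v_0$ under fixed placement. As long as the output weights are positive, $\rho$, $u$, $Z$, $M$ and $\omega$ are nonnegative and nondecreasing in time.

\section{Preliminary Lemmas}

\subsection{Concentration lemma}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all indices.
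\begin{enumerate}
\item[(a)] $|E_{ik}|\le\kappa/n$ and $\|E\|_{\rm op}\lesssim\sqrt{n/d}$.
\item[(b)] $\|\wb_{j,r}(0)\|_2\le2\sigma_0\sqrt d$, $|h_{j,r,i}(0)|\le h_*$ and $|\gamma_{j,r}(0)|\le\gamma_*$.
\item[(c)] Every block has at least $n/8$ elements, and $|\cF|/n=o(1)$.
\item[(d)] At least $m/4$ indices $r$ have $h_{y_i,r,i}(0)>0$. At least $m/4$ indices $r$ have $\gamma_{j,r}(0)>0$.
\item[(e)] For every $J\subseteq[n]$ with $|J|=k\ge8\sqrt n$, at most $40\log(en/k)$ indices $r$ satisfy $\#\{i\in J:h_{j,r,i}(0)>0\}<k/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The singular values of a $(d-1)\times n$ standard Gaussian matrix lie within $O(\sqrt n+x)$ of $\sqrt{d-1}$ with probability at least $1-2e^{-x^2}$ \citep[Theorem 4.6.1]{vershynin2018}. Taking $x=\sqrt n$ bounds $\|E\|_{\rm op}$. The other claims in (a)--(d) follow from the Bernstein, Gaussian and Hoeffding tail bounds and a union bound.

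For (e), condition on data satisfying (a), and let $\theta=\|E\|_{\rm op}=o(1)$. The vectors $(h_{j,r,i}(0))_{i\in J}/(\sigma_0\sqrt n)$ are independent over $r$. Each is a centered Gaussian whose covariance has eigenvalues in $[1-\theta,1+\theta]$. Its density is therefore at most $(\frac{1+\theta}{1-\theta})^{k/2}$ times that of $\mathcal N(\mathbf 0,(1+\theta)\mathbf I)$. By Hoeffding's inequality, it has fewer than $k/4$ positive coordinates with probability at most $(\frac{1+\theta}{1-\theta})^{k/2}e^{-k/8}\le e^{-k/10}$.

Let $k'=\lceil40\log(en/k)\rceil$. Since $k\ge40\log m$, claim (e) fails for a given $j$ and $k$ with probability at most
\[
(en/k)^km^{k'}e^{-kk'/10}\le e^{-kk'/20}\le e^{-2k}.
\]
The sum over $j$ and $k\ge8\sqrt n$ is less than $\delta/2$.
\end{proof}

From now on we work on this event. By \eqref{eq:h},
\begin{equation}\label{eq:herr}
|h_{j,r,i}-jy_i\rho_{j,r,i}|\le\omega_{j,r}.
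\end{equation}

\subsection{Regular times}
Call a time $s\le T^*$ \emph{regular} if, at time $s$ and for all $j,r,p$,
\begin{equation}\label{eq:regular}
\tfrac12u_{j,r,p}\le v_{j,r,p}\le2u_{j,r,p},\qquad Z_{j,p}\le KG(N_s),\qquad\tau\le K\log(1+N_s/\alpha).
\end{equation}

\begin{lemma}\label{lem:conseq}
Suppose that $0,\dots,s$ are regular. Then the following hold at time $s$.
\begin{enumerate}
\item[(a)] $u_{j,r,p'}\le\sqrt{2AK\zeta}\,u_{j,r,p}$ whenever $p,p'\in\cP$ or $p,p'\in\cQ$.
\item[(b)] $\rho_{j,r,i}\le\omega_{j,r}+2\eta u_{j,r,p_i}$ if $y_i=-j$. Also $\sum_r\|\brho_{j,r}\|_{[n]}^2\lesssim KG(N_s)$.
\item[(c)] For $p\in\cP$, we have $\omega_{j,r}=o(1)\,u_{j,r,p}$ and $\sum_ru_{j,r,p}\omega_{j,r}=o(1)$.
\item[(d)] $|\gamma_{j,r}|\le\gamma_*+2\beta^2\tau\max_{q\in\cQ}u_{j,r,q}$.
\item[(e)] $M_i/2-1\le y_if(\bx_i)\le2M_i+1$, and hence $e^{-2M_i-2}\le g_i\le e^{1-M_i/2}$.
\end{enumerate}
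\end{lemma}

\begin{proof}
Write $N=N_s$.

(a) Under fixed placement $p=p'$. Under random placement, $u_{j,r,p'}^2\le v_0^2(1+KmN/\alpha)\le2AK\zeta v_0^2$.

(b) If $y_i=-j$, then by \eqref{eq:herr} the coefficient $\rho_{j,r,i}$ increases only at steps where it is at most $\omega_{j,r}$. Each increase is at most $2\eta u_{j,r,p_i}$. Monotonicity gives the first claim. Insert it into $\|\brho_{j,r}\|_{[n]}$ and use $\kappa\le1/2$ to obtain
\begin{equation}\label{eq:rhofull}
\|\brho_{j,r}\|_{[n]}\le2h_*+2\sum_{p\in\cP}\big(\|\brho_{j,r}\|_{I_{j,p}}+2\eta u_{j,r,p}\big).
\end{equation}
Hence $\sum_r\|\brho_{j,r}\|_{[n]}^2\lesssim mh_*^2+KG(N)+\eta^2(\alpha+KN)\lesssim KG(N)$.

(c) By \eqref{eq:rhofull}, $\omega_{j,r}\le2h_*+8\kappa\max_{p'\in\cP}u_{j,r,p'}$. The first claim follows from (a) and \eqref{eq:small}. By Cauchy--Schwarz and (b),
\[
\sum_ru_{j,r,p}\omega_{j,r}=O_K\big(\sqrt{m(\alpha+N)}\,h_*+\kappa N\big)=o(1).
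\]

(d) Sum \eqref{eq:gamma} over time.

(e) By \eqref{eq:herr} and (c), the noise patch contributes $\sum_rv_{y_i,r,p_i}\rho_{y_i,r,i}\pm o(1)$ to $y_if(\bx_i)$. This sum lies in $[M_i/2,2M_i]$. By (d) and Cauchy--Schwarz, the signal patch contributes in absolute value
\[
O_K\big(\sqrt{m(\alpha+N)}\,\gamma_*+\beta^2(\alpha+N)\log(1+N/\alpha)\big)=o(1).\qedhere
\]
\end{proof}

\begin{lemma}[Balance of the layers]\label{lem:balance}
If $0,\dots,t-1$ are regular, then $\frac12u_{j,r,p}(t)\le v_{j,r,p}(t)\le2u_{j,r,p}(t)$ for all $j,r,p$.
\end{lemma}

\begin{proof}
Fix $j,r,p$ and drop these indices. Let $\bar u=u(t-1)$, $I=I_{j,p}$ and $P=\{i:p_i=p\}$. Denote the two terms of \eqref{eq:v} by $\Delta^{\rm n}v$ and $\Delta^{\rm s}v$.

The term $\Delta^{\rm s}v$ vanishes unless $p\in\cQ$. In that case we use $\tau(t)\le\tau(t-1)+\eta=O_K(\log d)$ and Lemma~\ref{lem:conseq}(a),(d) to get
\[
\sum_{s<t}|\Delta^{\rm s}v|\le\tau(t)\max_{s<t}|\gamma(s)|=O_K\big(\beta h_*\log d+\beta^2\zeta^{1/2}\bar u\log^2d\big)=o(1)\,\bar u .
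\]

The terms $\Delta^{\rm n}v$ and $\Delta(u^2)$ vanish unless $p\in\cP$. In that case let $\bar\rho=\frac1n\sum_{i\in P}\rho_i$. Lemma~\ref{lem:conseq}(b),(c) and \eqref{eq:rho} give $\bar\rho(t)\le2\bar u$. By \eqref{eq:rho}, $v\Delta^{\rm n}v=\frac1n\sum_{i\in P}jy_ih_i\Delta\rho_i$. If $i\in P\setminus I$ and $\Delta\rho_i>0$, then $0\le h_i\le\omega$. Together with \eqref{eq:herr} this yields
\[
\Big|v\Delta^{\rm n}v-\frac1n\sum_{i\in I}\rho_i\Delta\rho_i\Big|\le\omega\Delta\bar\rho,\qquad|\Delta^{\rm n}v|\le\frac{u+\omega}v\|\Delta\brho\|_P\le4\|\Delta\brho\|_P .
\]
Moreover $\|\Delta\brho\|_P^2\le2\eta\bar u\Delta\bar\rho$ and $\Delta(u^2)=\frac2n\sum_{i\in I}\rho_i\Delta\rho_i+\|\Delta\brho\|_I^2$. Therefore
\[
\sum_{s<t}\Big(|2v\Delta^{\rm n}v-\Delta(u^2)|+(\Delta^{\rm n}v)^2\Big)\lesssim\big(\omega(t-1)+\eta\bar u\big)\bar u=o(1)\,\bar u^2 .
\]

Since $v(0)=u(0)$ and $\Delta(v^2)=2v\Delta v+(\Delta v)^2$, these estimates give $|v(t)^2-u(t)^2|=o(1)\,u(t)^2$. They also give $|\Delta v(t-1)|=o(1)\,\bar u$, so $v(t)>0$.
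\end{proof}

\section{Analysis of Noise Memorization}

\begin{proposition}\label{prop:regular}
For a suitable $K=K(A)$, every time $t\le T^*$ is regular.
\end{proposition}

Time $0$ is regular. For the induction, let $1\le t\le T^*$ and suppose that $0,\dots,t-1$ are regular. Fix a block $I=I_{j,p}$, drop the indices $j,p$, and write $N=N_t$. For $i\in I$, let
\[
H_i=\sum_r\rho_{r,i}^2,\qquad D_i=\sum_ra_{r,i}u_r^2,\qquad\text{so that}\quad Z=\frac1n\sum_{i\in I}H_i .
\]
At every step $s<t$ we have $\eta\sum_ru_r^2\le\eta(\alpha+KN)\le N$. So \eqref{eq:rho} gives
\begin{equation}\label{eq:step}
\Delta M_i\ge\tfrac12\eta g_iD_i,\qquad\Delta H_i\le4\eta g_i(M_i+\eta D_i)\le4\eta g_i(M_i+N).
\end{equation}

For $L>0$, let $t_i(L)$ be the first $s\le t$ with $M_i(s)>L$, or $t$ if there is none. Telescope the first inequality of \eqref{eq:step} over all steps before $t_i(L)$ except the last, and bound the last term by $N$. This gives
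\begin{equation}\label{eq:budget}
\sum_{s<t_i(L)}\eta g_iD_i\le2L+N .
\end{equation}

For $t_i(4N)\le s<t$, Lemma~\ref{lem:conseq}(e) gives $g_i(M_i+N)\lesssim e^{-M_i/4}\le e^{-N}$. Since $\eta te^{-N}\le1/(1+\alpha)$, these \emph{late steps} add $O(1/(1+\alpha))$ in total to each of $\tau_i$ and $H_i$. Hence, for $s_1\le s_2\le t$,
\begin{equation}\label{eq:Htau}
H_i(s_2)-H_i(s_1)\le20N\big(\tau_i(s_2)-\tau_i(s_1)\big)+O\big(1/(1+\alpha)\big).
\end{equation}

\subsection{Activation patterns}
Let $L_0=\min\{N,\frac1{40}\log d\}$. Then $1\le L_0\le N\le80AL_0$.

\begin{lemma}[Persistence]\label{lem:persist}
There are sets $B_r\subseteq I$ with $|B_r|\le nd^{-1/4}\le\sqrt n$ such that the following holds whenever $i\in I$ and $h_{r,i}(0)>0$. We have $a_{r,i}(s)=1$ for all $s<t_i(1)$. If $i\notin B_r$, then $a_{r,i}(s)=1$ for all $s<t_i(L_0)$.
\end{lemma}

\begin{proof}
Fix $r$ and let $U(s)=\eta\sum_{s'<s}v_r(s')$. By Lemma~\ref{lem:conseq}(a), $0\le\Delta\rho_{r,k}\le O_K(\sqrt\zeta)\,\Delta U$ for every $k\in[n]$. Suppose that $s<t_i(L)$ and that $a_{r,i}=1$ at all steps before $s$. Then \eqref{eq:h} and Lemma~\ref{lem:conseq}(e) give
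\begin{equation}\label{eq:persist}
h_{r,i}(s)>e^{-2L-2}U(s)-|\pi_{r,i}(s)| .
\end{equation}
We have $|\pi_{r,i}(s)|\le O_K(\kappa\sqrt\zeta)\,U(s)=o(1)\,U(s)$. The claim for $L=1$ follows by induction on $s$.

For the second claim, let $X_i=\sum_{s<t}|\Delta\pi_{r,i}(s)|/U(s+1)$. As $U$ is increasing, $|\pi_{r,i}(s)|\le X_iU(s)$ for all $s\le t$. By the triangle inequality,
\[
\|X\|_{[n]}\le\|E\|_{\rm op}\sum_{s<t}\frac{\|\Delta\brho_r(s)\|_{[n]}}{U(s+1)}\le O_K\big(\sqrt{\zeta n/d}\big)\Big(1+\log\frac{U(t)}{U(1)}\Big)=O_K(d^{-1/4}\log d).
\]
Here we used $U(t)/U(1)\le2t\sqrt{1+KmN/\alpha}$ and $\zeta n\le\sqrt d$. Let $B_r=\{i\in I:X_i>d^{-1/10}\}$. Markov's inequality gives $|B_r|/n=O_K(d^{-3/10}\log^2d)\le d^{-1/4}$. Since $e^{-2L_0-2}\ge d^{-1/10}$, induction on $s$ in \eqref{eq:persist} proves the claim for $i\notin B_r$.
\end{proof}

The next lemma controls a sample after it has crossed a level, with no assumption about which filters remain active on it.

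\begin{lemma}[Continuation]\label{lem:cont}
For $i\in I$, $1\le L\le N$ and $t'=t_i(L)$,
\[
\tau_i(t)\lesssim\frac NL\tau_i(t')+\frac1{1+\alpha},\qquad H_i(t)\lesssim\frac{N^2}{L^2}H_i(t')+\frac N{1+\alpha}.
\]
\end{lemma}

\begin{proof}
We may assume $t'<t$, so that $M_i(t')>L$. Let $t'\le s<t$. If $a_{r,i}(s)=0$, then $\rho_{r,i}(t')\le\rho_{r,i}(s)\le\omega_r(s)$ by \eqref{eq:herr}. By Lemma~\ref{lem:conseq}(c), such filters contribute at most $1/2$ to $M_i(t')$. Thus
\[
\sum_ra_{r,i}(s)\,u_r(s)\,\rho_{r,i}(t')\ge L/2 .
\]
The left side is at most $\sqrt{D_i(s)H_i(t')}$ by Cauchy--Schwarz. It is also at most $2D_i(s)\tau_i(t')$, because $\rho_{r,i}(t')\le2u_r(t')\tau_i(t')$. Insert the resulting lower bounds for $D_i(s)$ into \eqref{eq:budget} at level $4N$, and add the late steps:
\[
\tau_i(t)-\tau_i(t')\le36N\min\Big\{\frac{\tau_i(t')}L,\frac{H_i(t')}{L^2}\Big\}+O\Big(\frac1{1+\alpha}\Big).
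\]
This proves the first claim. The second follows from \eqref{eq:Htau}.
\end{proof}

\subsection{Size of the filters}

\begin{lemma}\label{lem:norm}
$Z(t)\lesssim G(N)$.
\end{lemma}

\begin{proof}
We show separately that $Z(t)\lesssim N^2/\alpha$ and $Z(t)\lesssim N$.

For $s<t_i(1)$, Lemmas~\ref{lem:event}(d) and~\ref{lem:persist} give $D_i(s)\ge\alpha/4$. By \eqref{eq:step}, $\tau_i(t_i(1))\le8/\alpha+\eta\le9/\alpha$. Lemma~\ref{lem:cont} gives $\tau_i(t)\lesssim N/\alpha$, and then \eqref{eq:Htau} gives $H_i(t)\lesssim N^2/\alpha$. This proves the first bound.

For the second bound, write $t_i=t_i(L_0)$ and define
\[
\tilde\rho_{r,i}(s)=\rho_{r,i}(\min\{s,t_i\}),\qquad\tilde H_i(s)=H_i(\min\{s,t_i\}).
\]
By Lemma~\ref{lem:cont}, it suffices to show $\frac1n\sum_{i\in I}\tilde H_i(t)\lesssim N$. By \eqref{eq:step}, $\Delta\tilde H_i\le8N\eta g_i\le N$. Also $\rho_{r,i}\le\sqrt n\,u_r$, so $H_i\le\sqrt nM_i$. Applying this at time $t_i-1$ gives
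\begin{equation}\label{eq:crude}
\tilde H_i(t)\le2\sqrt nN .
\end{equation}
Let $b_{r,i}=\one\{h_{r,i}(0)>0,\ i\notin B_r\}$ and $D_i^0=\sum_rb_{r,i}u_r^2$. Then $D_i^0$ is nondecreasing, and $D_i^0(s)\le D_i(s)$ for $s<t_i$.

Let $k\ge8\sqrt n$ be an integer, let $\phi=k/n$, and let $\lambda\ge2$. Suppose that $2k$ samples in $I$ satisfy $\tilde H_i(t)\ge2\lambda N$. We claim that
\begin{equation}\label{eq:quantile}
\lambda\sqrt\phi\lesssim\log(e/\phi).
\end{equation}

\emph{Step 1: all but a few filters are small.}
For each of these samples, let $s_i$ be the first time with $\tilde H_i(s_i)\ge\lambda N$. After $s_i$, the quantity $\tilde H_i$ still grows by at least $\lambda N/2$. Therefore $\sum_{s_i\le s<t_i}\eta g_i\ge\lambda/16$, and \eqref{eq:budget} gives $D_i^0(s_i)\le48N/\lambda$.

Order the $2k$ samples by $s_i$. Let $J'$ be the first $k$ and $J''$ the last $k$, and put $s_*=\max_{i\in J'}s_i$. By monotonicity,
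\[
\tilde H_i(s_*)\ge\lambda N\quad(i\in J'),\qquad D_i^0(s_*)\le48N/\lambda\quad(i\in J'').
\]
By Lemma~\ref{lem:event}(e), there is a set $\mathcal R$ of at most $40\log(e/\phi)$ filters such that $\sum_{i\in J''}b_{r,i}\ge k/4-\sqrt n\ge k/8$ for every $r\notin\mathcal R$. Summing $D_i^0(s_*)$ over $J''$ gives
\begin{equation}\label{eq:light}
\sum_{r\notin\mathcal R}u_r(s_*)^2\le384N/\lambda .
\end{equation}

\emph{Step 2: no single filter carries much weight on $J'$.}
Let $Y_r(s)=\|\tilde\brho_r(s)\|_{J'}\le u_r(s)$. Fix $r$, and suppose $Y:=Y_r(s_*)>0$. Let $s'<s_*$ be the last time with $Y_r(s')\le Y/2$. Since $u_r(s'+1)\le(1+2\eta)u_r(s')$, we have $u_r(s')\ge Y/4$. For $i\in J'$ and $s'\le s<t_i$, using $\eta u_r(s)^2\le N$,
\[
\rho_{r,i}(s+1)\le\frac{M_i(s)}{u_r(s)}+2\eta u_r(s)\le\frac{3N}{u_r(s)}\le\frac{12N}Y .
\]
So $\tilde\rho_{r,i}(s_*)\le\tilde\rho_{r,i}(s')+12N/Y$ for all $i\in J'$. Taking norms gives $Y\le Y/2+12N\sqrt\phi/Y$, that is,
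\begin{equation}\label{eq:heavy}
Y_r(s_*)^2\le24N\sqrt\phi .
\end{equation}

\emph{Step 3: summation.}
Use \eqref{eq:light} outside $\mathcal R$ and \eqref{eq:heavy} on $\mathcal R$:
\[
\lambda N\phi\le\frac1n\sum_{i\in J'}\tilde H_i(s_*)=\sum_rY_r(s_*)^2\le\frac{384N}\lambda+960N\sqrt\phi\log(e/\phi).
\]
Thus $x=\lambda\sqrt\phi$ satisfies $x\le384/x+960\log(e/\phi)$, which proves \eqref{eq:quantile}.

It follows that, for $8\sqrt n\le k\le|I|/2$, the $2k$-th largest of the numbers $\tilde H_i(t)$ is $O(N\sqrt{n/k}\log(en/k))$. The $O(\sqrt n)$ largest are bounded by \eqref{eq:crude}. Hence
\[
\frac1n\sum_{i\in I}\tilde H_i(t)\lesssim N+\frac Nn\sum_{k=1}^n\sqrt{n/k}\,\log(en/k)\lesssim N.\qedhere
\]
\end{proof}

\subsection{The clock}
Let $\psi_t=\min\{\eta t,\ \log(1+N_t/\alpha)\}$.

\begin{lemma}\label{lem:upper}
For every $J\subseteq I$, we have $\tau_J(t)\lesssim\big(\sqrt{|J|/n}+d^{-1/10}\big)\psi_t$.
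\end{lemma}

\begin{proof}
Since $\tau_J(t)\le\eta t|J|/n$, it suffices to prove the bound with $\log(1+z)$ in place of $\psi_t$, where $z=N/\alpha$. We run one argument for two choices of a level $L$ and a pattern $b$:
\[
L=1,\ \ b_{r,i}=\one\{h_{r,i}(0)>0\};\qquad\qquad L=L_0,\ \ b_{r,i}=\one\{h_{r,i}(0)>0,\ i\notin B_r\}.
\]
Let $\chi_r(s)$ be the vector with entries $b_{r,i}\tau_i(\min\{s,t_i(L)\})$, $i\in I$. For $s_1\le s_2\le t$, Lemma~\ref{lem:persist} and \eqref{eq:rho} show that, entrywise on $I$,
\[
\brho_r(s_2)-\brho_r(s_1)\ge\tfrac12u_r(s_1)\big(\chi_r(s_2)-\chi_r(s_1)\big)\ge0.
\]
Since $\brho_r(s_1)\ge0$, it follows that
\begin{equation}\label{eq:growth}
u_r(s_2)^2\ge u_r(s_1)^2\Big(1+\tfrac14\|\chi_r(s_2)-\chi_r(s_1)\|_I^2\Big).
\end{equation}

Put $\theta_r=u_r(t)^2/v_0^2$. If $\|\chi_r(t)\|_I\le3$, then \eqref{eq:growth} on $[0,t]$ gives $\|\chi_r(t)\|_I^2\lesssim\log\theta_r$. Otherwise, cut $[0,t]$ into consecutive intervals, ending each as soon as the increment of $\chi_r$ over it has norm at least $1$. One step has norm at most $1$, so at least $(\|\chi_r(t)\|_I-1)/2$ intervals are completed. Each multiplies $u_r^2$ by at least $5/4$. Hence $\|\chi_r(t)\|_I\lesssim\log\theta_r$.

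In both cases $\|\chi_r(t)\|_I^2\lesssim\varphi(\theta_r)$, where $\varphi(\theta)=\log^2\theta+2\log\theta$ is increasing and concave on $[1,\infty)$. By Lemma~\ref{lem:norm}, the mean of the $\theta_r$ is $1+Z(t)/\alpha=1+O(z^2/(1+z))$. Jensen's inequality gives
\[
\frac1m\sum_r\|\chi_r(t)\|_I^2\lesssim\log^2(1+z).
\]

For the first choice, $\frac1m\sum_rb_{r,i}\ge1/4$ for all $i\in I$. For the second, $\frac1m\sum_rb_{r,i}\ge1/8$ outside the set $B$ of samples that lie in more than $m/8$ of the sets $B_r$. Note that $|B|\le8nd^{-1/4}$. We conclude that
\[
\big\|(\tau_i(t_i(1)))_i\big\|_I\lesssim\log(1+z),\qquad\big\|(\tau_i(t_i(L_0)))_i\big\|_{I\setminus B}\lesssim\log(1+z).
\]
Apply Lemma~\ref{lem:cont} with $L=L_0$ on $J\setminus B$ and with $L=1$ on $J\cap B$. By Cauchy--Schwarz,
\[
\tau_J(t)\lesssim\big(\sqrt{|J|/n}+N\sqrt{|B|/n}\big)\log(1+z).
\]
Finally, $N\sqrt{|B|/n}\lesssim d^{-1/8}\log d\lesssim d^{-1/10}$.
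\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Lemma~\ref{lem:balance} gives the first condition of \eqref{eq:regular} at time $t$. The implied constants in Lemmas~\ref{lem:norm} and~\ref{lem:upper} do not depend on $K$, and there are at most four blocks. So the other two conditions hold at time $t$ if $K$ is large in terms of $A$.
\end{proof}

We now fix $K$. All of the preceding estimates hold for every $t\le T^*$.

\begin{lemma}\label{lem:lower}
For every block $I$ and $1\le t\le T^*$, we have $\tau_I(t)\gtrsim\psi_t$.
\end{lemma}

\begin{proof}
Let $\bar M$ and $\bar g$ be the means of $M_i$ and $g_i$ over $I$. Cauchy--Schwarz and Jensen's inequality give
\begin{equation}\label{eq:Mbar}
\bar M\le8\sqrt{Z(\alpha+Z)},\qquad\bar g\ge e^{-2\bar M-2}.
\end{equation}
If $M_i>4\bar M$, then $g_i\le e^{1-2\bar M}\le e^3\bar g$. So the mean of $g_iM_i$ is at most $(4+e^3)\bar g\bar M$. By \eqref{eq:step},
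\[
\Delta Z\lesssim\big(\bar M+\eta(\alpha+Z)\big)\Delta\tau_I .
\]
Since $g_i(0)\ge e^{-2}$, Lemma~\ref{lem:event}(c),(d) give $Z(1)\asymp\eta^2\alpha$ and $\tau_I(1)\asymp\eta$. At steps $s\ge1$ we therefore have $\eta^2(\alpha+Z)\lesssim Z$, and hence $\Delta Z\lesssim\sqrt{Z(\alpha+Z)}\,\Delta\tau_I$.

The function $\Gamma(Z)=\operatorname{arsinh}\sqrt{Z/\alpha}$ is concave, with derivative $1/(2\sqrt{Z(\alpha+Z)})$. So $\Delta\Gamma\lesssim\Delta\tau_I$ for $s\ge1$, and $\Gamma(Z(1))\lesssim\tau_I(1)$. Thus $\Gamma(Z(t))\lesssim\tau_I(t)$. By \eqref{eq:Mbar}, $\bar M/\alpha\le4\sinh(2\Gamma)\le e^{8\Gamma}-1$. Combining this with the second bound of \eqref{eq:Mbar} and the monotonicity of $\bar M$, we get
\[
\tau_I(t)\gtrsim\log\big(1+\bar M(t)/\alpha\big)+\eta te^{-2\bar M(t)}.
\]
This proves the lemma if $\bar M(t)\le1$ or $\bar M(t)\ge N/8$. In the remaining case $N>8$, and $(1+\alpha)\eta te^{-2\bar M(t)}\ge(e^N-e)e^{-N/4}\ge N$. The right side is then at least
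\[
\log(1+1/\alpha)+\frac N{1+\alpha}\ge\log(1+N/\alpha).\qedhere
\]
\end{proof}

\subsection{Convergence of the training loss}

\begin{lemma}\label{lem:conv}
There is $C_2=C_2(A)$ with the following property. If $t\le T^*$ and $N=N_t\ge C_2\log(2\Lambda)$, then $\psi_t=\log(1+N/\alpha)$ and $\log(1/\epsilon_t)\asymp N$. Moreover, every block satisfies $\bar M(t)\asymp N$ and $Z(t)\asymp G(N)$.
\end{lemma}

\begin{proof}
We have $(1+\alpha)\log(1+N/\alpha)\le N(1+\alpha)\log(1+1/\alpha)\le2N\Lambda$. So for large $C_2$,
\[
\frac{\log(1+N/\alpha)}{\eta t}\le\frac{2N\Lambda}{e^N-e}\le e^{-N/2}.
\]
This identifies $\psi_t$. By Lemma~\ref{lem:conseq}(e) and the monotonicity of $M_i$,
\[
\frac1n\sum_{i=1}^ne^{-2M_i(t)}\lesssim\frac{\tau(t)}{\eta t}\lesssim e^{-N/2}.
\]
Jensen's inequality now gives $\bar M(t)\ge N/8$ in each block, and $\epsilon_t\le\frac1n\sum_ie^{1-M_i(t)/2}\lesssim e^{-N/8}$. By \eqref{eq:Mbar}, the first of these implies $Z(t)\gtrsim G(N)$.

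Conversely, Lemma~\ref{lem:norm} and \eqref{eq:Mbar} give $Z(t)\lesssim G(N)$ and $\bar M(t)\lesssim N$. Since $\ell\ge-\ell'$, we get $\epsilon_t\ge\bar g(t)/8\ge e^{-O(N)}$.
\end{proof}

For $t\ge T_0$ we have $N_t\ge C_0\log(2\Lambda)$, so the lemma applies once $C_0\ge C_2$. All margins are at least $-1$, and $\ell(x)\le-4\ell'(x)$ for $x\ge-1$. Hence
\[
\frac1t\sum_{s<t}\epsilon_s\le\frac{4\tau(t)}{\eta t}\lesssim\frac{\log(1+N_t/\alpha)}{\eta t}.
\]
This proves the convergence statements of both theorems.

\section{Test Error Analysis}

Fix $T_0\le t\le T^*$, and let $N=N_t$ and $z=N/\alpha$. By Lemma~\ref{lem:conv}, $z\asymp z_t$. Replacing $z_t$ by $z$ changes $R_t$ and $\log(e+z_t)$ by at most constant factors.

Consider a test point with clean label $j$, signal position $q\in\cQ$ and noise position $p=3-q$. It satisfies $jf(\bx)=S_{j,q}+j\Psi_p(\bxi)$, where
\[
S_{j,q}=\sum_rv_{j,r,q}\sigma(\gamma_{j,r})-\sum_rv_{-j,r,q}\sigma(-\gamma_{-j,r}),\qquad\Psi_p(\bxi)=\sum_{j',r}j'v_{j',r,p}\sigma(\la\wb_{j',r}^\perp,\bxi\ra).
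\]
Let $S_-=\min_{j,q}S_{j,q}$ and $S_+=\max_{j,q}|S_{j,q}|$. By Cauchy--Schwarz, $\sum_rv_{j,r,p}\lesssim\sqrt{m(1+\alpha)N}$ for all $j$ and $p\in\{1,2\}$. So by \eqref{eq:small} the initial filters are negligible:
\begin{equation}\label{eq:init}
\sum_rv_{j,r,p}\|\wb_{j,r}(0)\|_2=o(1)\,N,\qquad\sum_rv_{j,r,p}\gamma_*=o(1)\,\sigma_pN .
\end{equation}

\begin{lemma}\label{lem:test}
There is $C_3=C_3(A)$ such that
\[
\frac12\Phi\Big(-\frac{C_3S_+}{\sigma_pN}\Big)\le\cE_t\le\exp\bigg(-\frac12\Big(\frac{S_-}{C_3\sigma_pN}-1\Big)_+^2\bigg).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:event}(a), $\|\frac1n\sum_ic_i\bxi_i\|_2\asymp\|c\|_{[n]}$ for every $c\in\mathbb R^n$.

\emph{Upper bound.} An error requires $\sum_rv_{-j,r,p}\sigma(\la\wb_{-j,r}^\perp,\bxi\ra)\ge S_-$. View the left side as a function of the standard Gaussian vector $\bxi/\sigma_p$ in $\bmu^\perp$. Its mean and its Lipschitz constant are both at most
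\[
\sigma_p\sum_rv_{-j,r,p}\|\wb_{-j,r}^\perp\|_2\lesssim\sigma_p\big(N+\sqrt{(\alpha+N)G(N)}\big)=2\sigma_pN,
\]
by \eqref{eq:w}, \eqref{eq:init} and Lemma~\ref{lem:conseq}(b). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x>0$ or more with probability at most $e^{-x^2/(2L^2)}$ \citep[Theorem 5.6]{blm2013}. The upper bound follows.

\emph{Lower bound.} If $|\Psi_p(\bxi)|>S_+$, then one of the two equally likely clean labels is misclassified. So, given the positions, the error is at least $\frac12\mathbb P(|\Psi_p(\bxi)|>S_+)$. Since $\sigma(x)-\sigma(-x)=x$,
\[
\Psi_p(\bxi)-\Psi_p(-\bxi)=\la\bar\wb,\bxi\ra,\qquad\bar\wb:=\sum_{j,r}jv_{j,r,p}\wb_{j,r}^\perp .
\]
By the symmetry of $\bxi$,
\[
\mathbb P(|\Psi_p(\bxi)|>S_+)\ge\tfrac12\mathbb P(|\la\bar\wb,\bxi\ra|>2S_+)=\Phi\Big(-\frac{2S_+}{\sigma_p\|\bar\wb\|_2}\Big).
\]
By \eqref{eq:w} and \eqref{eq:init}, $\bar\wb$ is within $o(1)N$ of $\frac1n\sum_iy_ic_i\bxi_i$, where $c_i=\sum_{j,r}v_{j,r,p}\rho_{j,r,i}$. If $p_i=p$, then $c_i\ge M_i/2$. Lemma~\ref{lem:conv} therefore gives $\|\bar\wb\|_2\gtrsim N$.
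\end{proof}

There is an absolute constant $C''$ with $\frac12\Phi(-x-0.1)\ge\frac15e^{-C''x^2}$ for all $x\ge0$. Also $(x-2)_+^2\ge x^2/2-4$ for $x\ge0$. So for any $R\ge0$, Lemma~\ref{lem:test} yields
\begin{align}
S_+\le\big(O(R)+o(1)\big)\sigma_pN\quad&\Longrightarrow\quad\cE_t\ge\tfrac15e^{-C_1R^2},\label{eq:lo}\\
S_-\ge\big(\Omega(R)-o(1)\big)\sigma_pN\quad&\Longrightarrow\quad\cE_t\le C_1e^{-R^2/C_1}.\label{eq:up}
\end{align}
It remains to estimate $S_\pm$.

\subsection{Fixed placement}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Here $v_0/2\le v_{j,r,1}\le2v_0$ at all times. Let $R=R_0\log(1+z)/z$, so that $\beta^2\alpha\psi_t=R\sigma_pN$. By Lemma~\ref{lem:conseq}(d) and \eqref{eq:init},
\[
S_+\le O(\beta^2\alpha\psi_t)+o(1)\,\sigma_pN .
\]
The lower bound on $\cE_t$ follows from \eqref{eq:lo}.

For all $s\le T^*$, Lemmas~\ref{lem:event}(c) and~\ref{lem:upper} give $\tau_\cF(s)=o(1)\,\psi_s$. Lemma~\ref{lem:lower} then gives $\tau_{I_{j,2}\setminus\cF}(s)\gtrsim\psi_s$. Take a filter with $\gamma_{j,r}(0)>0$. If $\gamma_{j,r}>0$ at all steps before $s$, then \eqref{eq:gamma} yields
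\[
\gamma_{j,r}(s)-\gamma_{j,r}(0)\ge\beta^2v_0\Big(\tfrac12\tau_{I_{j,2}\setminus\cF}(s)-2\tau_\cF(s)\Big)\gtrsim\beta^2v_0\psi_s .
\]
By induction $\gamma_{j,r}$ stays positive, and $\gamma_{j,r}(t)\gtrsim\beta^2v_0\psi_t$. There are at least $m/4$ such filters for each $j$.

For an arbitrary filter, only flipped samples contribute negatively to \eqref{eq:gamma}. So $\sigma(-\gamma_{j,r}(t))\le\gamma_*+2\beta^2v_0\tau_\cF(t)$. Combining the two estimates with \eqref{eq:init},
\[
S_-\ge\big(\Omega(1)-o(1)\big)\beta^2\alpha\psi_t-o(1)\,\sigma_pN .
\]
The upper bound on $\cE_t$ follows from \eqref{eq:up}.
\end{proof}

\subsection{Random placement}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Recall that $\beta^2=R_0\sigma_p$. By Lemma~\ref{lem:conseq}(d) and \eqref{eq:init},
\[
S_+\le O\big(\beta^2(\alpha+N)\log(1+z)\big)+o(1)\,\sigma_pN\le\big(O(R_0\log(e+z))+o(1)\big)\sigma_pN .
\]
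The lower bound on $\cE_t$ follows from \eqref{eq:lo}.

For the upper bound, we show that the clock keeps advancing after the output weights have become large. Let $Q\ge2$ be a constant to be chosen, and set $t_2=t$. For $k=1,0$, let $t_k$ be the last time with $N_{t_k}\le N_{t_{k+1}}/Q$. We take $C_0$ large in terms of $Q$ and $C_2$. Since $\Delta N_s\le1$, we then have $N_{t_k}\ge N_{t_{k+1}}/(2Q)$, and Lemma~\ref{lem:conv} applies at $t_0$, $t_1$ and $t_2$.

We have $G(x)/Q^2\le G(x/Q)\le G(x)/Q$. Choose $Q$ large in terms of the constants of Lemma~\ref{lem:conv}. Then every block satisfies
\[
Z(t_{k+1})-Z(t_k)\gtrsim G(N)\quad(k=0,1),\qquad\sum_ru_r(t_0)^2=\alpha+Z(t_0)\gtrsim\alpha+N .
\]
Sum \eqref{eq:Htau} over the block and divide by $n$. The error term is $O(G(N)/N)$, which is absorbed when $C_0$ is large. So every block $I$ satisfies
\begin{equation}\label{eq:local}
\tau_I(t_{k+1})-\tau_I(t_k)\gtrsim\frac{G(N)}N=\frac N{\alpha+N}\qquad(k=0,1).
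\end{equation}

Since $\nu=0$, every term of \eqref{eq:gamma} is nonnegative and $\gamma_{j,r}$ is nondecreasing. Fix $j,r,q$. If $\gamma_{j,r}(t_1)\ge0$, then the indicator in \eqref{eq:gamma} equals $1$ on the block $I_{j,3-q}$ throughout $[t_1,t_2)$. Otherwise it equals $1$ on the block $I_{-j,3-q}$ throughout $[t_0,t_1)$. In either case \eqref{eq:local} gives
\[
\gamma_{j,r}(t)\ge-\gamma_*+\Omega\Big(\frac{\beta^2N}{\alpha+N}\Big)u_{j,r,q}(t_0).
\]
Multiply by $v_{j,r,q}(t)\ge u_{j,r,q}(t_0)/2$ and sum over $r$. Using $\sigma(-\gamma_{-j,r}(t))\le\gamma_*$ and \eqref{eq:init}, we obtain
\[
S_-\ge\Omega(\beta^2N)-o(1)\,\sigma_pN=\big(\Omega(R_0)-o(1)\big)\sigma_pN .
\]
The upper bound on $\cE_t$ follows from \eqref{eq:up}.
\end{proof}

\end{document}
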